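# Shortcut Removal Without Weights: Adversarial Debiasing at Unit Strength in the Anti-Causal Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shortcuts are often removed by penalizing the dependence between a prediction and an auxiliary label. When the auxiliary and main labels are correlated, such a penalty is believed to be biased unless one reweights the data or conditions on the main label. We find an exception in the anti-causal model of Makar et al. (2022), which assumes label overlap and causal features that can be recovered from the input. For any finite main label and any auxiliary label, the unweighted log loss plus the mutual information, with coefficient exactly one, is uniquely minimized by the optimal risk-invariant predictor. Conversely, among smooth strictly proper losses and arbitrary marginal penalties, this property determines the loss up to scale. It also determines the penalty on every law that the optimal predictor can generate.

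We then study the adversarial form of the objective, for a binary main label, a categorical auxiliary label and a well-specified class of bounded logits. It removes the shortcut even if the two labels come in separate samples from the same population. Its excess risk is of order $d/(\rho n)$ with paired labels and $d/(\rho^2n)$ without them, where $d$ measures the size of the class and $1/\rho$ is the largest importance weight. Both rates are minimax up to logarithms for a linear class. With paired labels, it attains the semiparametric efficiency bound in regular parametric classes, and its sublevel sets are asymptotically smallest confidence sets in every compact class.

## 1 INTRODUCTION

A classifier can be accurate in training by using a feature, such as an image background, whose association with the label later changes (Geirhos et al., 2020). Suppose the feature is described by an auxiliary label $V$. An obvious remedy is to add to the loss a penalty on the dependence between the prediction $f(X)$ and $V$. This remedy has a well-known defect. The shortcut exists because $V$ is correlated with the main label $Y$, so the desired predictor is correlated with $V$ too, and the penalty works against it.

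Makar et al. (2022) resolve the conflict by reweighting the data until $Y$ and $V$ are independent, and then applying a maximum mean discrepancy (MMD) penalty. They argue that the weights are needed to avoid bias, and that the penalty improves efficiency even when there is no shortcut. Their efficiency argument compares two upper bounds for linear models. It leaves open how much information the causal graph supplies, and which method extracts all of it.

We answer both questions with an objective that has no weights, no conditioning on $Y$ and no penalty strength to tune:
$$
J(f)=\mathbb E[-\log f_Y(X)]+I(f(X);V).\tag{1}
$$
Both terms are computed on the confounded training distribution. This is the population objective of adversarial debiasing (Ganin et al., 2016; Louppe et al., 2017) with its coefficient set to one. Each term alone pulls the solution away from the invariant predictor. At unit strength the two biases cancel.

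Our contributions, all within the model of Makar et al., are the following. (1) We show that the optimal risk-invariant predictor is the unique minimizer of $J$, and that $J$ is essentially the only unweighted marginal objective with this property (Theorems 1 and 2). (2) Since neither term of $J$ involves both labels, separate $(X,Y)$ and $(X,V)$ samples from one population suffice. We determine the worst-case cost of separating them, up to logarithms (Theorems 3 and 4). (3) With paired labels, we compute the efficiency bound for regular parametric classes and attain it (Theorem 5). (4) For compact classes, including neural networks with bounded weights and inputs, we prove an exact optimality result for paired data that needs no regularity of the distribution (Theorem 6). The estimation results assume binary $Y$, categorical $V$, bounded logits and a class that contains the target.

## 2 PRELIMINARIES

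**Setup.** The source distribution $P$ governs an input $X$, a main label $Y$ and an auxiliary label $V$. The label $Y$ has finitely many values, each of positive probability. The variables $X$ and $V$ lie in standard Borel spaces. A predictor $f$ maps $x$ to a probability vector $(f_y(x))_y$. Expectations and information quantities are taken under $P$ unless marked otherwise.

**Assumptions.** We write $P\in\mathcal M$ if two conditions hold. First, for some unknown statistic $X^*=e(X)$,
$$
X^*\perp V\mid Y\qquad\text{and}\qquad Y\perp X\mid (X^*,V).
$$
These are the independences of the graph $Y\to X^*\to X\leftarrow V$ with $Y$ and $V$ confounded. Second, the labels overlap:
$$
g_y(v):=P(Y=y\mid V=v)/P(Y=y)>0 .
$$
The importance weights of Makar et al. are $1/g_y(v)$. We write $\rho=\operatorname{ess\,inf}_v\min_y g_y(v)\le1$.

### 2.1 The Target Predictor

The unconfounded distribution $P^\circ$ has density $1/g_Y(V)$ with respect to $P$. The target is $f^*_y(X)=P(Y=y\mid X^*)$. It is Bayes optimal under $P^\circ$, and it is optimal among predictors whose risk is unaffected by changes to $P(V\mid Y)$ (Makar et al., 2022, Proposition 1). We measure error by the excess log loss under $P^\circ$,
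$$
\mathcal E(f)=\mathbb E^\circ\,\mathrm{KL}(f^*(X)\,\|\,f(X)).
$$

### 2.2 Two Consequences of the Graph

For a probability vector $t$ and a predictor $f$, define
$$
\bar g(t,v)=\sum_y t_y\,g_y(v),\qquad \eta_f(y\mid x,v)=\frac{f_y(x)\,g_y(v)}{\bar g(f(x),v)} .
$$
Bayes' rule and the two independences give
$$
P(y\mid x,v)=\eta_{f^*}(y\mid x,v)=:\eta^*(y\mid x,v),\tag{2}
$$
$$
P(dv\mid X^*)=\sum_y f^*_y(X)\,P(dv\mid y)=\bar g(f^*(X),v)\,P(dv).\tag{3}
$$
Equation (3) says that the best guess of $V$ is a linear function of the optimal prediction.

## 3 APPROACH

**The objective.** Up to a constant, $J(f)$ is the sum of two Kullback–Leibler divergences. One measures how badly $f$ violates (2), and the other how badly it violates (3). This gives our first result. All proofs are in the appendix.

**Theorem 1.** *Let $P\in\mathcal M$. Then $f^*$ is the almost surely unique minimizer of $J$, and every predictor $f$ satisfies*
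$$
J(f)-J(f^*)\;\ge\;\max\big\{\rho\,\mathcal E(f),\; I(f(X);V\mid Y)\big\}.
$$

So $J$ controls the reweighted risk without weights, and it controls conditional dependence without splitting the data by $Y$. The target remains optimal if the penalty is applied to a representation $Z$ from which $f$ is computed. Indeed $I(Z;V)\ge I(f(X);V)$, and by (3) equality holds for $Z=X^*$ and $f=f^*$.

**Corollary 1.** *If two members of $\mathcal M$ have the same law of $(X,Y)$ and the same law of $(X,V)$, they have the same $f^*$. If the functions $f^*_y$ are linearly independent in $L^2(P)$, the two distributions are equal.*

For binary $Y$, linear independence means that $f^*$ is not constant. The graph then identifies the association between $Y$ and $V$ even if the two are never observed together.

**Method.** From now on $Y\in\{0,1\}$, and $V$ takes $L\ge2$ values, each with positive probability. We identify $f$ with $f_1=\sigma(\phi)$, where $\sigma$ is the sigmoid and $\phi$ is the logit, and we use $f$ and $\phi$ interchangeably as arguments. We estimate the mutual information with a polynomial adversary. For $K\ge1$, let $\mathcal A_K$ consist of the functions
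$$
q(v\mid t)=\sum_{k=0}^K\binom Kk t^k(1-t)^{K-k}a_k(v),
$$
where $a_0,\dots,a_K$ are probability vectors. These classes are convex and increase with $K$. Given a class $\mathcal F$ of logits, let $\hat\phi$ be a measurable minimizer over $\mathcal F$ of
$$
\hat J(\phi)=-\hat{\mathbb E}_Y[Y\phi(X)]+\max_{q\in\mathcal A_K}\hat{\mathbb E}_V\big[\log(1+e^{\phi(X)})+\log q(V\mid\sigma(\phi(X)))\big].\tag{4}
$$
Here $\hat{\mathbb E}_Y$ averages over the examples that carry $Y$, and $\hat{\mathbb E}_V$ over those that carry $V$.

We consider two designs. In the *paired* design, both averages use the same $n$ iid triples from $P$. Then (4) is the usual log loss minus the log loss of the adversary. In the *unpaired* design, they use independent iid samples from $P$ of sizes $n_Y$ and $n_V$.

The inner problem in (4) is always concave. For $K=1$ the bracket equals $\log(a_0(V)+a_1(V)e^{\phi(X)})$, so for a convex class of linear logits the outer problem is convex.

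## 4 THEORY

### 4.1 Why the loss, the penalty and the coefficient are forced

Call a predictor *interior* if its values lie in a compact subset of $(0,1)$. For binary $V$, consider any objective of the form
$$
\mathbb E\,\ell(f(X),Y)+\Omega\big(\mathrm{Law}(f(X),V)\big).\tag{5}
$$
The loss $\ell(t,y)$ is strictly proper and continuously differentiable in $t\in(0,1)$. The penalty $\Omega$ is an arbitrary real-valued function of the law, and need not be continuous.

**Theorem 2.** *Suppose that $f^*$ minimizes (5) among interior predictors, for every $P\in\mathcal M$ with binary labels, inputs in $\mathbb R^2$ and interior $f^*$. Then there is a constant $c>0$ such that:*

1. *$\ell$ is $c$ times the log loss, plus a function of $y$;*
2. *on every law that $(f^*(X),V)$ has under such a $P$, the penalty $\Omega$ is $c$ times the mutual information, plus a function of the law of $V$.*

Theorem 2 excludes every coefficient other than one in (1). It excludes the Brier score, whatever the penalty. It also excludes the unweighted MMD and its square, for every fixed kernel and strength. To see this, let $f^*(X)$ be uniform on $\{1/4,3/4\}$ and let $P(V=y\mid Y=y)=(1+\beta)/2$. The MMD is proportional to $|\beta|$, whereas the mutual information is not a power of $|\beta|$. The warning of Makar et al. about unweighted penalties is therefore correct with essentially one exception.

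### 4.2 Rates with and without paired labels

**Theorem 3.** *Let $P\in\mathcal M$, and let $\mathcal F$ be a class of logits bounded by $B$ that contains the optimal logit $\phi^*$. In the unpaired design put $n=\min(n_Y,n_V)$. Suppose $\mathcal F$ contains a $1/n$-net of size $N$ in the supremum norm, and put $\Lambda=\log(N/\delta)+KL\log(n+1)$. With probability at least $1-\delta$,*
$$
\mathcal E(\hat\phi)\le \frac{C_B\Lambda}{\rho\,n}\quad\text{(paired)},\qquad\qquad \mathcal E(\hat\phi)\le \frac{C_B\Lambda}{\rho^2 n}\quad\text{(unpaired)},
$$
*where $C_B$ depends only on $B$.*

Neither bound involves the complexity of predicting $V$ from $X$, because the adversary sees only the scalar prediction. The bounds extend to shifted distributions. By Cauchy–Schwarz, the excess risk over $f^*$ after any change to $P(V\mid Y)$ is at most $C_B(\mathcal E(\hat\phi)/\min_vP(v))^{1/2}$.

**Theorem 4.** *Let $0<\rho\le1/2$, and suppose $\mathcal F$ realizes every assignment of logits in $[-1,1]$ on some set of $2d+2$ inputs. Give any learner $n$ paired examples, $n_Y$ examples of $(X,Y)$ and $n_V$ examples of $(X,V)$. Then for some $P\in\mathcal M$ with binary $V$, overlap $\rho$ and $\phi^*\in\mathcal F$, its expected excess risk is at least*
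$$
c\,\min\Big\{1,\ \frac{d}{\rho\,n+\rho^2\min(n_Y,n_V)}\Big\},
$$
*where $c>0$ is universal.*

For linear logits with $\|w\|_\infty\le1$ on the $\ell_1$ unit ball of $\mathbb R^{2d+2}$, we have $\log N=O(d\log(n+1))$. With $K=1$ and $L=2$, the two theorems then match up to a logarithm. Separating the labels costs one further factor of $1/\rho$ in the worst case.

### 4.3 The efficiency bound

We now ask what can be achieved at each individual distribution. Let $\mathcal F=\{\phi_\theta:\theta\in\Theta\}$, with $\Theta\subset\mathbb R^d$ compact and convex, and let $\phi^*=\phi_{\theta^*}$ for an interior point $\theta^*$. Write $f_\theta=\sigma(\phi_\theta)$, $T=f^*(X)$, and $\dot\phi$ for the gradient in $\theta$ at $\theta^*$. We assume:

- **(R1)** $\phi_\theta(x)$ has three continuous derivatives in $\theta$. It and these derivatives are bounded uniformly in $(\theta,x)$. Also $\mathbb E(\phi_\theta-\phi^*)^2\ge c|\theta-\theta^*|^2$ for some $c>0$.
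- **(R2)** $T$ has a Lebesgue density. The law of $(f_\theta(X),V)$ under $P$ is differentiable in quadratic mean (DQM) at $\theta^*$, with score $s(t,v)$.

For linear logits with $\theta^*\neq0$, (R2) holds if each law of $X$ given $V$ has a compactly supported density whose square root is $C^1$ on $\mathbb R^d$. The reason is that $\theta^\top X=\theta^{*\top}A_\theta X$ with $A_\theta=\mathrm{Id}+\theta^*(\theta-\theta^*)^\top/|\theta^*|^2$, and the law of $(A_\theta X,V)$ is DQM.

Define
$$
S_1=(Y-\eta^*(1\mid X,V))\,\dot\phi(X),\qquad S_2=\mathbb E[s(T,V)\mid T]-s(T,V),\qquad \mathcal I_j=\mathbb E\,S_jS_j^\top .
$$
The two scores are uncorrelated, so $S=S_1+S_2$ has covariance $\mathcal I=\mathcal I_1+\mathcal I_2$.

**Theorem 5.** *Let $P\in\mathcal M$ satisfy (R1) and (R2). Then $S$ is the efficient score for $\theta$ in the model of all members of $\mathcal M$ whose optimal logit lies in $\mathcal F$. In the paired design, if $K\to\infty$ with $K\le\sqrt{\log n}$, the minimizer $\hat\theta$ of (4) is regular and*
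$$
\sqrt n(\hat\theta-\theta^*)=\mathcal I^{-1}\frac1{\sqrt n}\sum_{i=1}^nS(x_i,y_i,v_i)+o_P(1)\ \Rightarrow\ \mathcal N(0,\mathcal I^{-1}).
$$

By the convolution theorem (van der Vaart, 1998, Chapter 25), no regular estimator has a smaller asymptotic covariance, whatever weights, kernels or conditioning it uses. The matrix $\mathcal I_1$ is the information used by logistic regression with the correct offset for each value of $V$. The matrix $\mathcal I_2$ is the additional information supplied by invariance.

**Corollary 2.** *In Theorem 5, suppose there is no shortcut, so that $Y\perp V$. Then $\mathcal I_1$ is the information of ordinary logistic regression. For $h\in\mathbb R^d$, we have $h^\top\mathcal I_2h=0$ if and only if*
$$
\mathbb E[h^\top\dot\phi(X)\mid T,V]=\mathbb E[h^\top\dot\phi(X)\mid T]\quad\text{almost surely}.
$$

Corollary 2 says exactly when auxiliary labels add information in the absence of a shortcut. For linear logits and binary $V$, they do so in every direction not orthogonal to $\mathbb E[X\mid V=0]-\mathbb E[X\mid V=1]$. This is the mechanism found by Makar et al. They also help when the group means agree overall but differ within level sets of $f^*$.

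### 4.4 Optimality without regularity

Makar et al. view their penalty as a way of shrinking the hypothesis class while keeping the target. We now find the limit of such shrinkage. Let $\mathcal M_\phi$ be the set of members of $\mathcal M$ for which $\phi$ is an optimal logit. Call a sequence of data-dependent sets $\mathcal S_n\subseteq\mathcal F$ *$\tau$-safe* if
$$
\sup_{\phi\in\mathcal F}\ \sup_{Q\in\mathcal M_\phi}Q^n(\phi\notin\mathcal S_n)\le e^{-n\tau+o(n)} .
$$

**Theorem 6.** *Let $\mathcal F$ be a class of bounded logits that is compact in the supremum norm, and let $\tau>0$. Use the paired design with $K\to\infty$ and $K\log n=o(n)$. Then*
$$
\hat{\mathcal S}_n=\{\phi\in\mathcal F:\hat J(\phi)\le\min_{\mathcal F}\hat J+\tau\}
$$
*is $\tau$-safe. Moreover, for every $P\in\mathcal M$ with $\phi^*\in\mathcal F$:*

1. *any fixed closed subset of $\{\phi\in\mathcal F:J(\phi)-J(\phi^*)>\tau\}$ is disjoint from $\hat{\mathcal S}_n$ with probability tending to one;*
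2. *any fixed $\phi\in\mathcal F$ with $J(\phi)-J(\phi^*)<\tau$ belongs to $\mathcal S_n$ with probability tending to one, for every $\tau$-safe sequence $\mathcal S_n$.*

Thus the objective discards every predictor that any equally safe procedure can discard, except possibly those with $J(\phi)-J(\phi^*)=\tau$. The theorem covers any fixed network architecture with continuous activations, bounded inputs and weights in a compact set. The weights need not be identifiable.

## 5 CONNECTIONS TO EXISTING WORK

**Causally motivated shortcut removal.** Existing methods reweight the data (Makar et al., 2022; Puli et al., 2022), condition the penalty on $Y$ (Veitch et al., 2021), or add group offsets to the logits (Liu et al., 2023). Makar and D'Amour (2022) compare the first two approaches. All three use the joint distribution of $Y$ and $V$. Chatterji et al. (2022) give worst-case bounds governed by the minority sample size, and the paired term $\rho n$ in Theorem 4 has the same character. Zhou et al. (2026) give local minimax rates for estimating an invariant subspace. We know of no earlier efficiency bound for $\mathcal M$.

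**Adversarial invariance.** The form of objective (1) is not new. Xie et al. (2017) reduce adversarial training to a weighted difference of conditional entropies. Louppe et al. (2017) analyze the unit coefficient when the Bayes classifier is itself independent of the nuisance. For dependent labels, Akuzawa et al. (2019), Zhao et al. (2019) and Federici et al. (2021) describe the conflict between marginal invariance and accuracy. Theorems 1 and 2 show that in $\mathcal M$ one point on this trade-off is exactly right, and that it is the same point for every distribution.

**Information theory and data combination.** The inequality $I(f(X);Y)-I(f(X);V)\le I(X;Y\mid V)$ is classical in secret key agreement (Ahlswede and Csiszár, 1993). Theorem 1 identifies $f^*$ as its equality case and makes that case quantitative. Without structural assumptions, separate samples identify group disparities only partially (Kallus et al., 2022). The distribution in Corollary 1 minimizes $I(X;Y\mid V)$ given the two marginals, which is the program defining unique information (Bertschinger et al., 2014). For finite alphabets with full support, the identification of $f^*$ can also be deduced from the optimality conditions and Lemma 3.5 of Rauh et al. (2021).

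**Proof techniques.** Lemma 1 adapts a counting argument of Cover and Ordentlich (1996). The expansion in Theorem 5 follows the pattern of empirical likelihood with a growing number of moments (Donald et al., 2003). Part 2 of Theorem 6 uses the converse argument of Stein's lemma.

## 6 DISCUSSION

In the anti-causal model, adversarial debiasing at unit strength is a likelihood method: its excess objective is the divergence from $P$ to a member of the model (Lemma 2). This explains why it is unbiased, why its coefficient is fixed, and why it is efficient.

**Limitations.** All results need overlap and a recoverable $X^*$, and the unpaired samples must come from the same population. Theorem 2 does not determine the penalty on laws that no optimal predictor generates. The estimation results concern global minimizers, and we have established convexity only for $K=1$ with linear logits. We do not claim efficiency in the unpaired design, and we report no experiments.

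## References

- Ahlswede and Csiszár (1993). Common randomness in information theory and cryptography I. *IEEE Trans. Inf. Theory*.
- Akuzawa, Iwasawa and Matsuo (2019). Adversarial invariant feature learning with accuracy constraint for domain generalization. arXiv:1904.12543.
- Bertschinger, Rauh, Olbrich, Jost and Ay (2014). Quantifying unique information. *Entropy*.
- Borwein and Erdélyi (1995). *Polynomials and Polynomial Inequalities*. Springer.
- Chatterji, Haque and Hashimoto (2022). Undersampling is a minimax optimal robustness intervention in nonparametric classification. arXiv:2205.13094.
- Cover and Ordentlich (1996). Universal portfolios with side information. *IEEE Trans. Inf. Theory*.
- Donald, Imbens and Newey (2003). Empirical likelihood estimation and consistent tests with conditional moment restrictions. *J. Econometrics*.
- Federici, Tomioka and Forré (2021). An information-theoretic approach to distribution shifts. *NeurIPS*.
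- Ganin et al. (2016). Domain-adversarial training of neural networks. *JMLR*.
- Geirhos et al. (2020). Shortcut learning in deep neural networks. arXiv:2004.07780.
- Kallus, Mao and Zhou (2022). Assessing algorithmic fairness with unobserved protected class using data combination. *Management Science*.
- Le Cam and Yang (1988). On the preservation of local asymptotic normality under information loss. *Ann. Statist.*
- Liu et al. (2023). Avoiding spurious correlations via logit correction. *ICLR*.
- Louppe, Kagan and Cranmer (2017). Learning to pivot with adversarial networks. *NeurIPS*.
- Makar and D'Amour (2022). Fairness and robustness in anti-causal prediction. arXiv:2209.09423.
- Makar, Packer, Moldovan, Blalock, Halpern and D'Amour (2022). Causally motivated shortcut removal using auxiliary labels. *AISTATS*. arXiv:2105.06422.
- Puli, Zhang, Oermann and Ranganath (2022). Out-of-distribution generalization in the presence of nuisance-induced spurious correlations. *ICLR*.
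- Rauh, Schünemann and Jost (2021). Properties of unique information. arXiv:1912.12505.
- van der Vaart (1998). *Asymptotic Statistics*. Cambridge University Press.
- Veitch, D'Amour, Yadlowsky and Eisenstein (2021). Counterfactual invariance to spurious correlations. arXiv:2106.00545.
- Xie, Dai, Du, Hovy and Neubig (2017). Controllable invariance through adversarial feature learning. *NeurIPS*.
- Zhao, Tachet des Combes, Zhang and Gordon (2019). On learning invariant representations for domain adaptation. *ICML*.
- Zhou et al. (2026). Is spurious correlation removal always learnable? arXiv:2606.12930.

## A PROOFS FOR SECTION 3

**Proof of Theorem 1.** We have $J(f^*)\le H(Y)+I(Y;V)<\infty$, so we may assume $J(f)<\infty$. Put $T=f(X)$. The law of $(T,V)$ has a density $\xi$ with respect to the product of its marginals, and $I(T;V)=\mathbb E\log\xi$. By the definition of $\eta_f$,
$$
-\log f_Y(X)+\log\xi(T,V)=\log\frac{\eta^*}{\eta_f}(Y\mid X,V)+\log\frac{\xi}{\bar g}(T,V)+\log\frac{g_Y(V)}{\eta^*(Y\mid X,V)} .
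$$
The last term has the finite mean $I(Y;V)+H(Y\mid X,V)$. Denote the means of the first two terms on the right by $D_1(f)$ and $D_2(f)$. Both are KL divergences, since $\bar g(t,\cdot)$ is a probability density with respect to $P(dv)$. By (2) and (3), both vanish at $f^*$. Hence
$$
J(f^*)=I(Y;V)+H(Y\mid X,V),\qquad J(f)-J(f^*)=D_1(f)+D_2(f).\tag{6}
$$

Let $k(a,b)=a\log(a/b)-a+b$, which is nonnegative and homogeneous of degree one. Fix $(x,v)$ and put $c=\bar g(f^*,v)/\bar g(f,v)$. Then
$$
\bar g(f^*,v)\,\mathrm{KL}(\eta^*\|\eta_f)=\sum_yg_y(v)\,k(f^*_y,cf_y)\ge\min_yg_y(v)\,\big[\mathrm{KL}(f^*\|f)+c-1-\log c\big].
$$
The law of $(X,V)$ under $P$ has density $\bar g(f^*(X),V)$ with respect to its law under $P^\circ$. Since $c-1\ge\log c$, integrating gives
$$
D_1(f)\ge\mathbb E^\circ\big[\min_yg_y(V)\,\mathrm{KL}(f^*\|f)\big]\ge\rho\,\mathcal E(f).\tag{7}
$$
By overlap, the middle term vanishes only if $f=f^*$ almost surely. This proves uniqueness, even when $\rho=0$.

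Finally, the log loss of $f$ is at least $H(Y\mid T)$. The chain rule and (6) give
$$
J(f)\ge H(Y\mid T)+I(T;V)=H(Y\mid T,V)+I(Y;V)+I(T;V\mid Y)\ge J(f^*)+I(T;V\mid Y).\qquad\square
$$

**Proof of Corollary 1.** The two marginals determine $J$, and hence its minimizer. By (3), $P(V\in A\mid f^*(X))=\sum_yf^*_y(X)P(V\in A\mid y)$ for every measurable $A$. Under linear independence this determines $P(V\mid Y)$. Equation (2) then determines $P(Y\mid X,V)$. $\square$

## B PROOFS FOR SECTION 4.1

**Proof of Theorem 2.** Properness gives $t\,\partial_t\ell(t,1)+(1-t)\,\partial_t\ell(t,0)=0$. So $\partial_t\ell(t,y)=w(t)(t-y)$ for a continuous function $w$. Put $\omega(t)=t(1-t)w(t)$.

For $a,b\in(0,1)$, let
$$
q_1(t)=(1-t)a+tb,\qquad q_0=1-q_1,\qquad \eta_v(t)=t\,q_v(1)/q_v(t).
$$
For a compactly supported law $\pi$ on $(0,1)$, let $\mu_{a,b,\pi}(dt,v)=\pi(dt)q_v(t)$. By (3), every law in part 2 has this form.

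Take any triple $(T,T',V)$ with $(T,V)\sim\mu_{a,b,\pi}$ and with $T'$ in a compact subset of $(0,1)$. Given the triple, draw $Y$ with success probability $\eta_V(T)$. Set $X=(T,T')$ and $X^*=T$. The resulting distribution lies in $\mathcal M$ and has $f^*(X)=T$. Comparing $f^*$ with the predictor $T'$ gives
$$
\Omega(\mu_{a,b,\pi})-\Omega(\mathrm{Law}(T',V))\le\mathbb E\int_T^{T'}w(u)\,(u-\eta_V(T))\,du .\tag{8}
$$

*Step 1: the loss determines the penalty.* Fix $a,b$ and define
$$
c_v(t)=\int_{1/2}^tw(u)(\eta_v(u)-u)\,du,\qquad G=\sum_vq_vc_v,\qquad\Delta(\pi)=\Omega(\mu_{a,b,\pi})-\int G\,d\pi .
$$
If $\pi$ and $\pi'$ have the same mean $m$, then $\mu_{a,b,\pi}$ and $\mu_{a,b,\pi'}$ have the same $V$-marginal $P_V$. For any coupling of them that shares $V$, (8) yields
$$
\Delta(\pi)-\Delta(\pi')\le\mathbb E\int_T^{T'}w(u)(\eta_V(u)-\eta_V(T))\,du .
$$
The same holds with the roles exchanged. Therefore
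$$
|\Delta(\pi)-\Delta(\pi')|\le C\,\mathbb E(T-T')^2,\tag{9}
$$
where $C$ is uniform over laws supported in a fixed compact subinterval of $(0,1)$.

Choose such an interval with the support of $\pi$ in its interior. Let $\pi_0$ be a law on the interval with mean $m$ and density bounded below, and put $\pi_\lambda=(1-\lambda)\pi_0+\lambda\pi$. Take $\lambda,\lambda'\le1-\epsilon$. The corresponding distribution functions of $T$ given $V=v$ differ by at most $|\lambda-\lambda'|$, and both increase at a rate of at least a constant times $\epsilon$ on the interval. Their quantile coupling thus has $|T-T'|=O(|\lambda-\lambda'|/\epsilon)$.

By (9), $\Delta(\pi_\lambda)$ has derivative zero on $[0,1)$. It is continuous at $\lambda=1$, because $\pi_\lambda$ and $\pi$ admit a coupling sharing $V$ in which $T=T'$ with probability at least $\lambda$. Hence $\Delta(\pi)=\Delta(\pi_0)$. The same argument applies to the point mass $\delta_m$, so
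$$
\Omega(\mu_{a,b,\pi})=\Omega(\delta_m\otimes P_V)+\int G\,d\pi-G(m).\tag{10}
$$

We have $\eta_v(t)-t=t(1-t)q_v'/q_v(t)$ and $\sum_vq_v'=0$. It follows that $G'=\sum_vq_v'c_v$, and that
$$
G''=\omega\sum_v\frac{(q_v')^2}{q_v}=\omega\,\Psi'',\qquad\text{where }\Psi=\sum_vq_v\log q_v.\tag{11}
$$

*Step 2: translation determines the loss.* If $(T,V)\sim\mu_{a,b,\pi}$, then $(T+z,V)$ has a law of the same form, with $q_v(t)$ replaced by $q_v(t-z)$. This requires only that the shifted support and the new parameters $a-z(b-a)$ and $b-z(b-a)$ stay in $(0,1)$.

For $T'=T+z$, the right side of (8) is $O(z^2)$, because $\mathbb E[\eta_V(T)\mid T]=T$. This bound applies in both directions between any two nearby translates. So $\Omega$ has derivative zero along translations, and is constant along them.

Fix $t_0,t_1\in(0,1)$. Take $(a,b)=(2/5,3/5)$, let $\pi$ be uniform on $\{t_0-\epsilon,t_0+\epsilon\}$, and translate by $t_1-t_0$. All intermediate translates are admissible for small $\epsilon$. Both values of $\Omega$ in (10) are unchanged, so $\int G\,d\pi-G(m)$ is unchanged. Divide by $\epsilon^2$ and let $\epsilon\to0$. Since $\Psi$ is translated along with $q_v$, (11) gives
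$$
\omega(t_0)\Psi''(t_0)=\omega(t_1)\Psi''(t_0).
$$
As $\Psi''>0$, the function $\omega$ equals a constant $c$. Thus $\partial_t\ell=c(t-y)/(t(1-t))$, and strict properness gives $c>0$. This proves part 1.

For arbitrary $a,b$, (11) now shows that $G-c\Psi$ is affine. Hence
$$
\int G\,d\pi-G(m)=c\Big(\int\Psi\,d\pi-\Psi(m)\Big)=c\,I(T;V).
$$
Translation with $a=b$ shows that $\Omega(\delta_m\otimes P_V)$ does not depend on $m$. Part 2 follows from (10). $\square$

## C PROOFS FOR SECTION 4.2

Let $\bar q(v\mid t)=(1-t)P(v\mid Y=0)+tP(v\mid Y=1)$. It belongs to every $\mathcal A_K$, with $a_k=\bar q(\cdot\mid k/K)$. We can therefore write $\hat J=\hat U+\hat A$, where
$$
\hat U(\phi)=-\hat{\mathbb E}_Y[Y\phi]+\hat{\mathbb E}_V\log\big(P(V\mid Y=0)+P(V\mid Y=1)e^{\phi}\big),
$$
$$
\hat A(\phi)=\max_{q\in\mathcal A_K}\hat{\mathbb E}_V\log\frac q{\bar q}(V\mid f(X))\ \ge0 .
$$
The function $\hat U$ is 2-Lipschitz in the supremum norm. In the paired design, $\hat U(\phi)-\hat U(\phi^*)$ is the sample mean of $\log(\eta^*/\eta_f)$. In both designs its expectation is $D_1(f)$.

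**Lemma 1.** *If $\hat{\mathbb E}_V$ uses $m$ examples, then $\mathbb E\exp(m\hat A(\phi^*))\le(m+1)^{(K+1)L}$.*

*Proof.* Condition on the values $t_i=f^*(x_i)$. By (3), the $v_i$ are independent with laws $\bar q(\cdot\mid t_i)$. Let $k_i\sim\mathrm{Binomial}(K,t_i)$ independently. The conditional expectation equals
$$
\sum_{v_1,\dots,v_m}\max_a\ \mathbb E_k\prod_ia_{k_i}(v_i)\ \le\ \mathbb E_k\sum_{v_1,\dots,v_m}\max_a\prod_ia_{k_i}(v_i).
$$
Fix the $k_i$, and group the sequences $(v_i)$ by the table of counts of the pairs $(k_i,v_i)$. Sequences in one group share a maximizer $a$. Their total contribution is a probability under that $a$, so it is at most one. There are at most $(m+1)^{(K+1)L}$ tables. $\square$

**Proof of Theorem 3.** By Lemma 1 and Markov's inequality, $\hat A(\phi^*)\le C\Lambda/n$ with probability at least $1-\delta/2$. Here we use that $\log(m+1)/m$ decreases in $m$. Let $\phi$ be a net point within $1/n$ of $\hat\phi$. Since $\hat J(\hat\phi)\le\hat J(\phi^*)$ and $\hat A\ge0$,
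$$
\hat U(\phi)-\hat U(\phi^*)\le C\Lambda/n.\tag{12}
$$
Also $|\mathcal E(\phi)-\mathcal E(\hat\phi)|\le1/n$, so it suffices to bound $\mathcal E(\phi)$.

*Paired design.* For a fixed net point, $Z=\log(\eta^*/\eta_f)$ satisfies $|Z|\le2B$ and $\mathbb Ee^{-Z}=1$. The inequality $e^{-z}-1+z\ge z^2/(2+|z|)$ gives $\mathbb EZ^2\le(2+2B)D_1(f)$. Apply Bernstein's inequality with a union bound over the net, with total failure probability $\delta/2$. Together with (12), this gives
$$
D_1(f)\le C_B\big(\sqrt{D_1(f)\Lambda/n}+\Lambda/n\big).
$$
So $D_1(f)\le C_B\Lambda/n$, and (7) finishes this case.

*Unpaired design.* Now $\hat U(\phi)-\hat U(\phi^*)$ is a sum of two sample means, each with summands bounded by $|\phi(X)-\phi^*(X)|$. We have $dP/dP^\circ\le1/\min_yP(y)\le1+e^B$, and the log loss is strongly convex in the logit on $[-B,B]$. Hence
$$
\mathbb E(\phi-\phi^*)^2\le C_B\,\mathcal E(\phi).\tag{13}
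$$
Apply Bernstein's inequality to each mean, with a union bound over the net. With (7) and (12), this gives
$$
\rho\,\mathcal E(\phi)\le C_B\big(\sqrt{\mathcal E(\phi)\Lambda/n}+\Lambda/n\big).
$$
Solving for $\mathcal E(\phi)$ and using $\rho\le1$ proves the claim. $\square$

**Proof of Theorem 4.** Code both labels as $\pm1$. Name the inputs $(j,u)$, with $0\le j\le d$ and $u=\pm1$. Put $\beta=1-\rho$, take $0<\gamma\le1/4$, and let $\kappa\in\{\gamma\beta,\gamma/\beta\}$, so that $\kappa\le1/2$.

For $\epsilon\in\{\pm1\}^d$, with $\epsilon_0=1$, define $P_\epsilon$ as follows. Draw $Y$ uniformly. Given $Y=y$, draw signs $Z$ and $V$ independently with
$$
P(z\mid y)=(1+\gamma zy)/2,\qquad P(v\mid y)=(1+\beta vy)/2.
$$
Choose each index $j\ge1$ with probability $(1-\kappa ZV)/(2d)$, and choose $j=0$ otherwise. Output $X=(j,\epsilon_jZ)$.

Then $P_\epsilon\in\mathcal M$, with $X^*=Z$ and overlap $\rho$. Its optimal predictor is $f^*(j,u)=(1+\gamma\epsilon_ju)/2$, whose logits lie in $[-1,1]$. For $x=(j,u)$ with $j\ge1$, and $z=\epsilon_ju$,
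$$
P_\epsilon(x,y,v)=\frac{P(v\mid y)}{8d}(1+\gamma zy)(1-\kappa zv)\ \ge\ \frac38\cdot\frac{P(v\mid y)}{8d}.
$$
Flipping $\epsilon_j$ affects only the two inputs $(j,\pm1)$, where it negates the part of this expression that is odd in $z$. For the laws of $(X,Y,V)$, $(X,Y)$ and $(X,V)$, the odd parts are respectively
$$
\frac{P(v\mid y)\,z(\gamma y-\kappa v)}{8d},\qquad\frac{zy(\gamma-\kappa\beta)}{8d},\qquad\frac{zv(\gamma\beta-\kappa)}{8d}.
$$
For one paired example, the $\chi^2$ divergence between neighbors is therefore at most
$$
C\big((\gamma-\kappa)^2+\rho(\gamma+\kappa)^2\big)/d\le C'\rho\gamma^2/d.
$$
Choose $\kappa=\gamma\beta$ if $n_Y\le n_V$, and $\kappa=\gamma/\beta$ otherwise. The law of the larger single-label sample then does not depend on $\epsilon$. Each example of the smaller one has $\chi^2$ divergence at most $C\rho^2\gamma^2/d$.

Since $\mathrm{KL}\le\chi^2$, the full data sets of two neighbors have KL divergence at most $C\gamma^2M/d$, where $M=\rho n+\rho^2\min(n_Y,n_V)$. Take $\gamma^2=c_0\min\{1,d/M\}$, with $c_0$ small enough that this is at most $1/2$. By Pinsker's inequality, under a uniform $\epsilon$ any guess of $\epsilon_j$ is wrong with probability at least $1/4$.

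Each input $(j,1)$ with $j\ge1$ has mass $1/(4d)$ under $P_\epsilon^\circ$. Guess $\epsilon_j$ by the sign of $\hat f(j,1)-1/2$, where $\hat f$ is the learner's output. A wrong guess implies $|\hat f-f^*|\ge\gamma/2$ at $(j,1)$, which contributes at least $\gamma^2/(8d)$ to $\mathcal E(\hat f)$. The average excess risk is thus at least $\gamma^2/32$. $\square$

## D PROOFS FOR SECTION 4.3

For a bounded logit $\phi$ with $f=\sigma(\phi)$, define $Q_\phi$ by drawing in turn
$$
T'\sim\mathrm{Law}_P(f(X)),\quad Y\sim\mathrm{Bernoulli}(T'),\quad V\sim P(\cdot\mid Y),\quad X\sim P(\cdot\mid f(X)=T',V).
$$
Where $P(v\mid f(X)=t)=0$, use $P(\cdot\mid f(X)=t)$ in the last step.

**Lemma 2.** *We have $Q_\phi\in\mathcal M_\phi$ and $\mathrm{KL}(P\|Q_\phi)=J(\phi)-J(\phi^*)$.*

*Proof.* Under $Q_\phi$ we have $f(X)=T'$ almost surely. Both independences hold with $X^*=T'$, and $Q_\phi(v\mid y)=P(v\mid y)>0$. This proves the first claim.

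Under $Q_\phi$, the law of $V$ given $f(X)$ is $\bar q$, and the law of $Y$ given $(X,V)$ is $\eta_f$. The law of $f(X)$ and the law of $X$ given $(f(X),V)$ are the same as under $P$. The chain rule gives $\mathrm{KL}(P\|Q_\phi)=D_2(f)+D_1(f)$, and (6) applies. $\square$

**Proof of Theorem 5.** Write $h=\theta-\theta^*$.

*Step 1: a submodel with score $S$.* Let $\mu_\theta$ and $\nu_\theta$ be the laws of $(f_\theta(X),V)$ under $P$ and under $Q_\theta:=Q_{\phi_\theta}$. They agree at $\theta^*$. The law of a statistic in a DQM family is DQM, and its score is the conditional expectation of the original score (Le Cam and Yang, 1988). So $\nu_\theta$ is DQM with score $\mathbb E[s\mid T]$. In the $L^2$ norm of root densities, this gives
$$
\big\|\sqrt{\nu_\theta}-\sqrt{\mu_\theta}-\tfrac12h^\top S_2\sqrt{\mu_{\theta^*}}\big\|=o(|h|).
$$
Choose a bounded continuous $\tilde S$ within $\epsilon$ of $S_2$ in $L^2(\mu_{\theta^*})$. Since $\sqrt{\mu_\theta}\to\sqrt{\mu_{\theta^*}}$,
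$$
\big\|\sqrt{\nu_\theta}-\sqrt{\mu_\theta}-\tfrac12h^\top\tilde S\sqrt{\mu_\theta}\big\|\le(\epsilon+o(1))|h| .
$$
The distributions $P$ and $Q_\theta$ share the law of $X$ given $(f_\theta(X),V)$. So the same bound holds for their laws of $(X,V)$, with $\tilde S$ evaluated at $(f_\theta(X),V)$. This function tends to $\tilde S(T,V)$ in $L^2(P)$. Letting $\epsilon\to0$ shows that the law of $(X,V)$ under $Q_\theta$ is DQM with score $S_2$.

The remaining factor $\eta_{f_\theta}$ is bounded below, uniformly smooth in $\theta$, and has score $S_1$. Hence $\theta\mapsto Q_\theta$ is a DQM submodel through $P$, with parameter $\theta$ and score $S$.

*Step 2: coordinates for the adversary.* Let $\mathcal B_K$ be the space of functions $p_v(t)/\bar q(v\mid t)$, where the $p_v$ are polynomials of degree at most $K$ with $\sum_vp_v=0$. The union of these spaces is dense in
$$
\{\psi\in L^2(\mu_{\theta^*}):\mathbb E[\psi\mid T]=0\}.
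$$
Let the vector $b(t,v)$ list an orthonormal basis of $\mathcal B_K$. Then $\mathcal A_K$ consists of the functions $\bar q\,(1+\gamma^\top b)$, with $\gamma$ in a convex set $\Gamma_K$.

We use two inequalities for a polynomial $p$ of degree at most $K$ on $[0,1]$ (Borwein and Erdélyi, 1995, Section 5.1). Remez's inequality says that if $|p|\le M$ on a set of measure $\lambda$, then $\|p\|_\infty\le M(4/\lambda)^K$. Markov's inequality says that $\|p'\|_\infty\le2K^2\|p\|_\infty$.

Each polynomial in a basis element has $\mathbb Ep_v(T)^2\le1$, so $|p_v(T)|\le2$ with probability at least $3/4$. Since $T$ has a density, the set $\{|p_v|\le2\}$ has Lebesgue measure at least some $\lambda>0$ that does not depend on $K$. The two inequalities then bound all derivatives of $p_v$ by $e^{O(K\log K)}=n^{o(1)}$. The same bound follows for its monomial coefficients, and hence for its coefficients in the Bernstein basis.

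The Bernstein coefficients of $\bar q$ are bounded away from zero. So for large $n$, the set $\Gamma_K$ contains the ball $|\gamma|\le n^{-2/5}$.

Let $G=\partial_\theta\,\mathbb E\,b(f_\theta(X),V)$ at $\theta^*$. Since $b$ is bounded and $\mathbb E[b\mid T]=0$, (R2) gives $G=\mathbb E[bs^\top]=-\mathbb E[bS_2^\top]$. Thus $-G^\top b$ is the projection of $S_2$ onto $\mathcal B_K$. Consequently $\|G\|$ stays bounded, and as $K\to\infty$,
$$
-G^\top b\to S_2\ \text{ in }L^2(P),\qquad G^\top G\to\mathcal I_2.\tag{14}
$$

*Step 3: expansion of the objective.* Define
$$
m_{h,\gamma}=-\log\eta_{f_\theta}(Y\mid X,V)+\log\big(1+\gamma^\top b(f_\theta(X),V)\big).
$$
Up to a term free of $\theta$, $\hat J(\phi_\theta)=\max_{\gamma\in\Gamma_K}\hat{\mathbb E}\,m_{h,\gamma}$. At $(0,0)$, the gradient of $m$ is $(-S_1,b)$ and its expected Hessian is
$$
\begin{pmatrix}\mathcal I_1&G^\top\\G&-\mathrm{Id}\end{pmatrix}.\tag{15}
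$$
On the region $|h|,|\gamma|\le n^{-2/5}$, the first three derivatives of $m$ are bounded by $n^{o(1)}$, and so is the dimension. By Chebyshev's inequality, the empirical Hessian at $(0,0)$ is within $O_P(n^{-1/2+o(1)})$ of (15). Taylor's theorem gives, uniformly on this region,
$$
\hat{\mathbb E}[m_{h,\gamma}-m_{0,0}]=-h^\top\hat{\mathbb E}S_1+\tfrac12h^\top\mathcal I_1h+\gamma^\top(\hat{\mathbb E}b+Gh)-\tfrac12|\gamma|^2+O_P(n^{-6/5+o(1)}).
$$

Theorem 3, (13) and (R1) give $|\hat\theta-\theta^*|^2=O_P(K\log n/n)$. We may therefore restrict attention to $|h|\le n^{-9/20}$. There $|\hat{\mathbb E}b+Gh|=O_P(n^{-9/20})$, because $\mathbb E|\hat{\mathbb E}b|^2\le(K+1)L/n$. With probability tending to one, the value of $\hat{\mathbb E}m_{h,\gamma}$ on the sphere $|\gamma|=n^{-2/5}$ is thus below its value at $\gamma=0$. By concavity, the maximum over $\Gamma_K$ lies inside that sphere. Hence, uniformly in $h$,
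$$
\hat J(\phi_\theta)=\text{const}-h^\top\hat{\mathbb E}S_1+\tfrac12h^\top\mathcal I_1h+\tfrac12|\hat{\mathbb E}b+Gh|^2+o_P(1/n).
$$
By (R1) and overlap, $\mathcal I_1$ is positive definite. The quadratic is therefore strongly convex, and by (14) its minimizer is $O_P(n^{-1/2})$. It follows that
$$
\hat\theta-\theta^*=(\mathcal I_1+G^\top G)^{-1}\hat{\mathbb E}[S_1-G^\top b]+o_P(n^{-1/2}).
$$
The summands have mean zero, so (14) yields the stated expansion.

*Step 4: regularity and efficiency.* Take any DQM path $P_u$ in the model with $P_0=P$, score $\zeta$ and parameter $\theta^*+uh+o(u)$. Fix $K$. Let $\gamma_u$ be the coordinate of the linear adversary built from $P_u(V\mid Y)$. It is differentiable at $u=0$, with derivative $\dot\gamma$ say.

By (2) and (3) for $P_u$, the true parameter together with $\gamma_u$ is a saddle point of $\mathbb E_{P_u}m$. The expected gradient vanishes there. Differentiating this identity at $u=0$ and using (15),
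$$
\mathbb E[S_1\zeta]=\mathcal I_1h+G^\top\dot\gamma,\qquad\mathbb E[b\,\zeta]=\dot\gamma-Gh .
$$
Hence $\mathbb E[(S_1-G^\top b)\zeta]=(\mathcal I_1+G^\top G)h$. Letting $K\to\infty$ gives $\mathbb E[\mathcal I^{-1}S\zeta]=h$.

So $\mathcal I^{-1}S$ is an influence function for $\theta$, and Le Cam's third lemma shows that $\hat\theta$ is regular. By Step 1 this influence function lies in the tangent space, so it is the efficient one. $\square$

**Proof of Corollary 2.** If $Y\perp V$, then $\eta^*=f^*$, which gives the first claim. By (14), $h^\top\mathcal I_2h=0$ if and only if $Gh=0$ for every $K$. This says that
$$
\mathbb E\big[\partial_t\psi(T,V)\,T(1-T)\,h^\top\dot\phi(X)\big]=0\quad\text{for all }\psi\in\textstyle\bigcup_K\mathcal B_K .
$$
Here $\bar q(v\mid t)=P(v)$, so $\partial_t$ maps $\bigcup_K\mathcal B_K$ onto itself. By the density statement in Step 2, the condition holds exactly when $\mathbb E[h^\top\dot\phi\mid T,V]$ is a function of $T$. $\square$

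## E PROOFS FOR SECTION 4.4

**Proof of Theorem 6.** *Safety.* Let $Q\in\mathcal M_\phi$, and form the decomposition $\hat J=\hat U+\hat A$ relative to $Q$. Fix an $\epsilon$-net of $\mathcal F$ of size $N_\epsilon$. If $\phi\notin\hat{\mathcal S}_n$, then some net point $\psi$ satisfies
$$
\hat A(\phi)+\hat U(\phi)-\hat U(\psi)>\tau-2\epsilon .
$$
Given all the pairs $(x_i,v_i)$, the variable $\exp(n[\hat U(\phi)-\hat U(\psi)])$ is a likelihood ratio for the labels $y_i$, so it has mean one. The variable $\hat A(\phi)$ depends only on these pairs. Lemma 1, Markov's inequality and a union bound give
$$
Q^n(\phi\notin\hat{\mathcal S}_n)\le N_\epsilon\,(n+1)^{(K+1)L}\,e^{-n(\tau-2\epsilon)} .
$$
This bound is uniform in $\phi$ and $Q$. Letting $\epsilon\to0$ slowly proves safety.

*Part 1.* Fix $\phi$ in the closed set. By (6),
$$
D_1(f)+\mathbb E\log\frac{P(V\mid f(X))}{\bar q(V\mid f(X))}>\tau .
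$$
Mix $P(v\mid f(X)=t)$ with a small amount of the uniform distribution. Approximate the result in $L^1$ of the law of $f(X)$ by a continuous probability vector with the same lower bound. Then approximate that uniformly by its Bernstein polynomials. This yields $K_0$, a strictly positive $q\in\mathcal A_{K_0}$ and $\epsilon>0$ with
$$
D_1(f)+\mathbb E\log\frac q{\bar q}(V\mid f(X))>\tau+3\epsilon.
$$
For $K\ge K_0$ and any $\psi\in\mathcal F$,
$$
\hat J(\psi)-\hat U(\phi^*)\ge\hat U(\psi)-\hat U(\phi^*)+\hat{\mathbb E}\log\frac q{\bar q}(V\mid\sigma(\psi(X))).
$$
The right side is Lipschitz in $\psi$, with a constant that does not depend on the data. By the law of large numbers at $\psi=\phi$, it exceeds $\tau+\epsilon$ throughout a fixed neighborhood of $\phi$, with probability tending to one. Finitely many such neighborhoods cover the closed set. Finally, Lemma 1 gives $\min_{\mathcal F}\hat J\le\hat U(\phi^*)+o_P(1)$.

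*Part 2.* Put $D=J(\phi)-J(\phi^*)$ and choose $\epsilon>0$ with $D+\epsilon<\tau$. A change of measure gives
$$
P^n(\phi\notin\mathcal S_n)\le P^n\Big(\hat{\mathbb E}\log\frac{dP}{dQ_\phi}>D+\epsilon\Big)+e^{n(D+\epsilon)}\,Q_\phi^n(\phi\notin\mathcal S_n).
$$
By Lemma 2, $\mathrm{KL}(P\|Q_\phi)=D$ and $Q_\phi\in\mathcal M_\phi$. The first term tends to zero by the law of large numbers, and the second by $\tau$-safety. $\square$
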